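# Does Width Still Matter After Preprocessing? Gradient Descent in Time Logarithmic in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of gradient descent on a two-layer ReLU network with $m$ neurons and $n$ data points in $\mathbb R^d$ takes $O(mnd)$ time. Song, Yang and Zhang (NeurIPS 2021) reduced this to $\widetilde O(m^{4/5}nd)$ in fixed dimension, by shifting the activation and preprocessing the data. We show that the dependence on $m$ can be made logarithmic. Our preprocessing is nearly linear in $m$ and does not see the labels. Up to polynomial factors in $n$, $d$ and the inverse separation of the data, we obtain the following costs.

- In fixed dimension, the standard ReLU network is trained to error $\epsilon$ in worst-case time $\mathrm{poly}(1/\epsilon)\cdot\log m$ per iteration. The $n$ residuals are rounded to a polynomially fine grid.
- For the shift and step size of Song, Yang and Zhang, the average cost per iteration drops from $m^{4/5}$ to $\widetilde O(m^{1/5})$. The residuals may be kept to any number of bits, at a cost linear in that number.
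- In any dimension and with no rounding, the shifted network is trained in time $\widetilde O(m^{1/15})$ per iteration if the inner products between data points are at most $1/5$ in absolute value. For random data of at least polylogarithmic dimension, the time is polylogarithmic in $m$.

Our algorithms account for every change of activation without visiting the changing neurons one by one. They reduce training to one-dimensional problems in which all keys above a threshold are shifted by a common amount.

## 1 Introduction

Convergence proofs for gradient descent on neural networks usually require a width $m$ that is a large polynomial in the number of samples. The width then dominates the cost of every iteration. Song, Yang and Zhang [SYZ21] showed that preprocessing reduces this cost. With activation threshold $b=\sqrt{0.4\log m}$, only $O(m^{4/5})$ neurons fire on each input, and a half-space reporting data structure finds them. A larger threshold brings their exponent to $3/4+o(1)$.

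Their algorithms, like the later ones discussed below, spend time on every neuron that fires. This leads us to ask:

> *After preprocessing, must the cost of an iteration grow polynomially with the width?*

Our contributions are the following.

- We give an exact reduction from gradient descent to a one-dimensional data structure problem, which we call *threshold shifting*. It applies to every threshold $b\ge 0$, including the standard ReLU.
- We derive the three bounds in the table below (Theorems 6.1–6.3). In each case the training error decreases at a linear rate.

| Result | Setting | Preprocessing | Factor depending on $m$, per iteration |
|---|---|---|---|
| [SYZ21], Thm. 6.1 | fixed $d$ | $O_d(m\log m)$ | $\widetilde O(m^{1-\Theta(1/d)})$ |
| [SYZ21], Thms. 6.2, E.2 | fixed $d$ | $O(n^d)$ | $\widetilde O(m^{4/5})$, or $m^{3/4+o(1)}$ |
| [ALSZZ23] | any $d$ | $O(mnd)$ | $\widetilde O(m^{4/5})$ |
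| Theorem 6.1 | fixed $d$, $b=O(1)$, residuals on a grid | $\widetilde O(mn^2)$ | $\log m$, worst case |
| Theorem 6.2 | setting of [SYZ21], high-precision residuals | $\widetilde O(mnd)$ | $\widetilde O(m^{1/5})$, on average |
| Theorem 6.3 | any $d$, coherence at most $1/5$, no rounding | $\widetilde O(mnd)$ | $\widetilde O(m^{1/15})$, worst case |
| Theorem 6.3 | high-dimensional random data, no rounding | $\widetilde O(mnd)$ | $\mathrm{polylog}\, m$, worst case |

The preprocessing does not depend on the labels, the step size or the accuracy, so the training run cannot be computed in advance. Each iteration outputs the exact predictions on all $n$ inputs. The weights are stored implicitly, as they must be at these running times. Any weight vector can be read at any iteration in time $O(nd+\log m)$.

**Acceleration via data structures.** Alman, Liang, Song, Zhang and Zhuo [ALSZZ23] removed the exponential dependence on $d$ from the preprocessing, at a cost of $\widetilde O(m^{4/5}n^2d)$ per iteration. Their conditional lower bound concerns listing the firing neurons, which we never do. Sparse activation has also been used for Gauss–Newton training [DHSWZ22] and for stochastic gradient descent [QSY23]. One of our two data structures is the segment merge algorithm. Its potential analysis is due to Farach and Thorup [FT98]; see [IÖ10, BEG19] for refinements. We only adapt it to real keys and range sums.

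**Aggregation via activation patterns.** Neurons whose activations never change act as a linear model. This idea underlies the neural tangent kernel (NTK) [JGH18, DZPS19]. Such neurons are aggregated exactly in [WLDW26] and [GSYP26]. The latter paper stores each neuron that changes activation separately, and proves that storage of this order can be necessary. We also store these neurons, but we show that they need not be processed separately.

**Convergence of wide networks.** Our convergence proof follows [DZPS19, SYZ21]. It uses the sharper bound on the flipping probability due to Yang, Jiang, Zhang, Liang and Wang [YJZLW23], and our width requirement matches theirs up to logarithms. The eigenvalue bound follows [OS20, SYZ21]. We include these proofs because we need a version that allows rounding and is uniform in the labels.

## 2 Challenges and Techniques

**Challenge 1: Every firing neuron moves.** Writing down the new weights takes time proportional to the number of firing neurons. For the standard ReLU this number is $\Theta(m)$.

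**Solution 1.** Each neuron moves a total distance of at most $R\approx m^{-1/2}$. (In this section $b=0$, and we ignore factors that do not depend on $m$.) A neuron at distance more than $R$ from all $n$ activation hyperplanes keeps its activations. One vector and one $n\times n$ matrix describe the joint effect of all such neurons.

**Challenge 2: About $\sqrt m$ neurons lie near a hyperplane.** These neurons can change activation, and they can do so many times. If the gradient pushes a neuron toward a hyperplane from both sides, it oscillates across that hyperplane however small the step size is. We therefore cannot afford to handle activation changes one at a time.

**Solution 2.** Only about $mR^2$ neurons are near *two* hyperplanes, and this number does not grow with $m$. We update those directly. We group the others by the nearby hyperplane, the activations on the remaining inputs, and the output sign. Within a group, only one coordinate per neuron evolves nontrivially. A gradient step adds a common number to all coordinates above a common threshold. The number of groups is polynomial in $n$ in fixed dimension. It is also small in high dimension when the activation is shifted and the data are incoherent.

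**Challenge 3: A step shuffles the order within a group.** The shifted coordinates interleave with the unshifted ones, so a sorted list does not stay sorted.

**Solution 3.** We give two methods. The first keeps the initial order and cuts it into blocks that have received the same total shift. One step cuts at most one block for each value of that total, which gives a worst-case bound. The second restores the order by merging. Heavy interleaving shrinks many gaps between keys, which cannot happen often at finite precision. This gives an amortized bound.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. For $\xi>0$, $[v]_\xi$ rounds each coordinate of $v$ toward zero to a multiple of $\xi$. We set $[v]_0=v$. Arithmetic, comparison and rounding of real numbers have unit cost. The failure probability is $\rho\in(0,1)$, and $\ell:=\log(8n^2/\rho)$. The notation $\widetilde O$ hides polynomials in $\log m$ and $\ell$.

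Section 3.1 defines the model, Section 3.2 states the data structure problem, and Section 3.3 classifies the neurons.

### 3.1 Problem Formulation

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, and labels $y\in[-1,1]^n$. Let $G_{ij}=\langle x_i,x_j\rangle$. The *separation* and the *coherence* are
$$\delta:=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\}>0,\qquad \mu:=\max_{i\ne j}|G_{ij}|=1-\delta^2/2 .$$

**Definition 3.1 (Network, as in [SYZ21]).** For $b\ge0$ let $\sigma_b(s)=\max\{s-b,0\}$. The predictions and residuals at time $t$ are
$$u_i(t)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_b(\langle w_r(t),x_i\rangle),\qquad \mathrm{err}(t)=y-u(t).$$
The vectors $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent, and the signs are not trained. We write $z_{r,i}(t)=\langle w_r(t),x_i\rangle-b$ and $s_{r,i}(t)=\mathbf 1[z_{r,i}(t)\ge0]$.

**Definition 3.2 (Gradient descent with precision $\xi\ge0$).** For a step size $\eta>0$,
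$$w_r(t+1)=w_r(t)+a_r\sum_{j=1}^n g_j(t)s_{r,j}(t)x_j,\qquad g(t):=\frac{\eta}{\sqrt m}[\mathrm{err}(t)]_\xi. \tag{1}$$
The run stops at the first time $T$ with $\|\mathrm{err}(T)\|\le\epsilon$, where $\epsilon\in(0,1)$.

For $\xi=0$, this is exactly gradient descent on $\frac12\|\mathrm{err}\|^2$. For $\xi>0$, only the $n$ residuals are rounded before back-propagation.

The shifted NTK is $H^{\mathrm{cts}}_{ij}=G_{ij}\Pr[s_{1,i}(0)=s_{1,j}(0)=1]$. Put $p:=e^{-b^2/2}$ and $q:=\Pr[\mathcal N(0,1)\ge b]$.

**Proposition 3.3 (Spectrum).** We have $p/(7(b+1))\le q\le p$ and
$$\frac{p}{56n}\min\Big\{\frac{\delta}{4n},\frac1{b+1}\Big\}\le\lambda_{\min}(H^{\mathrm{cts}})\le p,\qquad \lambda_{\max}(H^{\mathrm{cts}})\le np .$$

Throughout, $\lambda$ and $\Lambda$ are known numbers with $0<\lambda\le\lambda_{\min}(H^{\mathrm{cts}})$ and $\Lambda\ge\lambda_{\max}(H^{\mathrm{cts}})$. The *default* values are the bounds in Proposition 3.3. Let $\lambda_0:=\lambda/p\le1$. We always assume
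$$m\ge 2^{16}\,\ell\, n^2\lambda^{-2}\,(n^2\lambda_0^{-2}+b^2),\qquad\text{and set}\qquad R:=\frac{4n\sqrt\ell}{\lambda\sqrt m}. \tag{2}$$
For $b\ge1$, this is no stronger than the condition $m=\Omega(\lambda^{-4}n^4b^2\log^2(n/\rho))$ of [SYZ21]. It implies
$$bR\le1,\qquad R\le\lambda_0/(64n),\qquad mp\ge\ell. \tag{3}$$

### 3.2 Data Structure for Threshold Shifting

**Definition 3.4 (Threshold shifting).** Given $M\le m$ real keys in $[-R,R]$, support the following operations.

- Query$(\tau)$: return the number and the sum of the keys that are at least $\tau$.
- Shift$(\tau,v)$: add $v$ to every key that is at least $\tau$.
- Key$(r)$: return the current value of key $r$.

The absolute values of all shifts $v$ sum to at most $R$. The instance has *resolution* $U\ge1$ if every shift is an integer multiple of $R/U$. We write $U=\infty$ when no such promise is made.

**Lemma 3.5.** There are two deterministic data structures for this problem. Each is built in time $O(M\log m)$ without knowing $U$, and answers Key in time $O(\log m)$.

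- **Part 1.** After $t$ shifts, a Query or Shift takes worst-case time $O(P_t\log m)$, where $P_t:=\min\{2^t,\,1+3Ut\}$. For $U=\infty$, we read this as $P_t=2^t$.
- **Part 2.** If $U<\infty$, any $T$ operations take total time $O((M+T)\log m\log(mU))$.

### 3.3 Boundary-based Characterizations

**Definition 3.6 (Types and classes).** Neuron $r$ is *near* input $i$ if $|z_{r,i}(0)|\le R$. A neuron is *stable* if it is near no input, a *boundary* neuron if it is near exactly one, and a *corner* neuron otherwise.

Let $S_r:=\{j:z_{r,j}(0)>R\}$. The *class* $(i,S,\alpha)$ consists of the boundary neurons near $i$ with $S_r=S$ and $a_r=\alpha$.

We write $N$ for the number of near pairs $(r,i)$, $Q$ for the number of corner neurons, and $K$ for the number of nonempty classes.

**Lemma 3.7 (Few corners and few classes).** There is an event $\mathcal E$ of probability at least $1-\rho$, which does not depend on $y$, on which the following hold.

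1. $\|\mathrm{err}(0)\|\le2\sqrt{n\ell}$ for all $y\in[-1,1]^n$.
2. The matrix $H^{\mathrm{dis}}_{ij}:=\frac1mG_{ij}\sum_rs_{r,i}(0)s_{r,j}(0)$ satisfies $|H^{\mathrm{dis}}_{ij}-H^{\mathrm{cts}}_{ij}|\le2\sqrt{p\ell/m}$ for all $i,j$.
3. At most $6mRp+\ell$ neurons are near each input. Hence $N=O(n^2\lambda_0^{-1}\sqrt{m\ell})$.
4. $Q=O\big(n^4\ell\,\delta^{-1}\lambda_0^{-2}\,p^{-2\mu/(1+\mu)}\big)$.
5. $K\le\min\{2n^d,N\}$, and for every integer $k\ge1$,
$$K\le2n^k+\ell+8n^{k+2}\lambda_0^{-1}\sqrt{m\ell}\;p^{k(1-\mu)/(1+k\mu)}.$$

## 4 Training Neural Networks with Threshold Shifting

In this section we assume that the run satisfies
$$\sum_{t<T}\|g(t)\|_1\le R. \tag{4}$$
Section 5 verifies this assumption. By (1) and (4), $\|w_r(t)-w_r(0)\|\le R$ for $t\le T$. So $z_{r,j}(t)$ keeps its initial sign unless $r$ is near $j$.

### 4.1 Preprocessing

Define $A\in\mathbb R^n$ and $B\in\mathbb R^{n\times n}$ by
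$$A_j=\sum_{r\text{ not corner}:\ j\in S_r}a_rz_{r,j}(0),\qquad B_{jj'}=G_{jj'}\cdot\#\{r\text{ not corner}:\ j,j'\in S_r\}.$$

> **Algorithm 1: Preprocess$(X,W(0),a,b,R)$**
>
> 1. Compute $G$, all $z_{r,i}(0)$, the sets $S_r$, and the types and classes.
> 2. Compute $A$ and $B$.
> 3. For each nonempty class $C=(i,S,\alpha)$, build a threshold shifting structure $\mathcal D_C$ on the keys $z_{r,i}(0)$, $r\in C$.

**Lemma 4.1 (Preprocessing time).** On $\mathcal E$, Algorithm 1 takes time $O(mnd+mn^2p+m\log m)$.

*Proof.* The inner products cost $O(mnd)$, and radix sort forms the classes in time $O(mn)$. By Lemma 3.7(2) and (3), at most $3mp$ neurons fire on each input. So computing $B$ costs $O(n^2+\sum_r|S_r|^2)=O(n^2+n\cdot3nmp)$. Line 3 costs $O(m\log m)$ by Lemma 3.5. ∎

For $b=\sqrt{0.4\log m}$ we have $p=m^{-1/5}$, and (2) gives $m^{3/5}\ge n^4$. Then $np\le1$, and the preprocessing time is $\widetilde O(mnd)$.

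### 4.2 Training

> **Algorithm 2: Train$(y,\eta,\xi,\epsilon)$**
>
> Set $c\gets0\in\mathbb R^n$, and $h_C\gets0$ for each nonempty class $C$. For $t=0,1,\dots$:
>
> 1. $f\gets A+Bc$.
> 2. For each nonempty class $C=(i,S,\alpha)$:
>    - $\tau_C\gets-\alpha\sum_{j\in S}G_{ij}c_j$ and $(n_C,\Sigma_C)\gets\mathcal D_C.\mathrm{Query}(\tau_C)$;
>    - add $\alpha(\Sigma_C-n_C\tau_C)$ to $f_i$;
>    - add $\alpha G_{ij}h_C$ to $f_j$ for each $j\in S$.
> 3. For each corner neuron $r$ and each $j\in[n]$, add $a_r\sigma_b(\langle w_r,x_j\rangle)$ to $f_j$.
> 4. Output $u=f/\sqrt m$. Stop if $\|y-u\|\le\epsilon$. Otherwise set $g\gets\eta[y-u]_\xi/\sqrt m$.
> 5. For each nonempty class $C=(i,S,\alpha)$, call $\mathcal D_C.\mathrm{Shift}(\tau_C,\alpha g_i)$ and add $\alpha g_in_C$ to $h_C$.
> 6. Update the corner neurons by (1), and set $c\gets c+g$.

**Lemma 4.2 (Exactness).** Under (4), Algorithm 2 outputs $u(0),\dots,u(T)$ exactly. At iteration $t$, any $w_r(t)$ can be computed in time $O(nd+\log m)$.

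*Proof.* Let $c(t)=\sum_{t'<t}g(t')$. For a boundary neuron $r$ near $i$, let
$$h_r(t)=a_r\sum_{t'<t}g_i(t')s_{r,i}(t').$$
Summing (1) over time gives
$$w_r(t)=w_r(0)+a_r\sum_{j\in S_r}c_j(t)x_j+h_r(t)x_i. \tag{5}$$
For a stable neuron the same identity holds without the last term.

Fix a class $C=(i,S,\alpha)$. Define
$$\kappa_r(t)=z_{r,i}(0)+h_r(t),\qquad \tau_C(t)=-\alpha\sum_{j\in S}G_{ij}c_j(t).$$
By (5), $z_{r,i}(t)=\kappa_r(t)-\tau_C(t)$ for every $r\in C$. Therefore
$$\kappa_r(t+1)=\kappa_r(t)+\alpha g_i(t)\,\mathbf 1[\kappa_r(t)\ge\tau_C(t)]. \tag{6}$$

We show by induction that at the start of iteration $t$:

- $c=c(t)$, and the stored corner weights are the $w_r(t)$;
- $\mathcal D_C$ holds the keys $\kappa_r(t)$, and $h_C=\sum_{r\in C}h_r(t)$.

This is true for $t=0$. Assume it at time $t$, fix $j$, and split $\sqrt m\,u_j(t)$ into three parts.

First, a non-corner neuron with $j\in S_r$ fires on $x_j$ and contributes $a_rz_{r,j}(t)$. By (5), these contributions sum to
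$$A_j+(Bc)_j+\sum_{C=(i,S,\alpha):\,j\in S}\alpha G_{ij}h_C .$$
Second, a class $C=(j,S,\alpha)$ contributes
$$\alpha\sum_{r\in C}\max\{\kappa_r(t)-\tau_C,0\}=\alpha(\Sigma_C-n_C\tau_C).$$
Third, line 3 evaluates the corner neurons. No other neuron fires on $x_j$.

Hence $u=u(t)$ and $g=g(t)$. By (6), lines 5 and 6 restore the invariant. Finally, (5) recovers the weights of a non-corner neuron from $c$ and at most one call to Key. ∎

The shifts in line 5 are multiples of $\eta\xi/\sqrt m$. By (4), their absolute values sum to at most $R$ in each class. So every instance has resolution
$$U=\frac{4n\sqrt\ell}{\lambda\eta\xi},$$
with $U=\infty$ when $\xi=0$. The two factors $\sqrt m$ have cancelled.

**Lemma 4.3 (Running time).** Assume (4) and $U\ge1$. With Part 1 of Lemma 3.5, iteration $t$ takes worst-case time
$$O\big(n^2+Qnd+Kn+KP_t\log m\big). \tag{7}$$
With Part 2, $\xi>0$ and $T\ge1$, the average time per iteration is
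$$O\big(n^2+Qnd+Kn+(K+N/T)\log m\log(mU)\big). \tag{8}$$

*Proof.* Line 1 costs $O(n^2)$. Each corner neuron costs $O(nd)$. Each class costs $O(n)$ plus one Query and one Shift. The class sizes sum to at most $N$, so Lemma 3.5 gives both bounds. ∎

The average in (8) includes all the work done by Algorithm 2. None of it is charged to the preprocessing.

## 5 Convergence of Our Algorithm

The next lemma gives linear convergence and supplies assumption (4).

**Lemma 5.1 (Convergence).** Let $\Delta:=13nRp$, so that $\Delta\le\lambda/4$ by (3). On $\mathcal E$, the following holds for all $y\in[-1,1]^n$, all $\epsilon\in(0,1)$, and all
$$0<\eta\le\frac1\Lambda,\qquad 0\le\xi\le\frac{\lambda\epsilon}{4\Lambda\sqrt n}. \tag{9}$$
Condition (4) is satisfied, and for every $t<T$,
$$\|\mathrm{err}(t+1)\|\le(1-\eta\lambda+\eta\Delta)\|\mathrm{err}(t)\|+\eta\Lambda\sqrt n\,\xi\le(1-\eta\lambda/2)\|\mathrm{err}(t)\|. \tag{10}$$
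In particular,
$$T\le\Big\lceil\frac{2}{\eta\lambda}\log\frac{2\sqrt{n\ell}}\epsilon\Big\rceil.$$
If $\epsilon\le\|\mathrm{err}(0)\|/2$, then also $T\ge1/(4\eta\Lambda)$.

Condition (9) also ensures $U\ge1$.

## 6 Main Results

Each theorem below holds on $\mathcal E$. Thus it holds with probability at least $1-\rho$, simultaneously for all $y\in[-1,1]^n$. In each, Algorithm 2 follows the iteration (1) exactly and reaches $\|\mathrm{err}(T)\|\le\epsilon$ at the linear rate (10).

The first theorem covers arbitrary separated data and includes the standard ReLU.

**Theorem 6.1 (Main result I).** Let $b\ge0$ be a constant. Take the default $\lambda,\Lambda$, and assume (2), (9) and $\eta\ge\lambda/(4n^2)$. Preprocessing takes time $O(mn(n+d)+m\log m)$. If $\xi>0$, every iteration takes worst-case time
$$n^d\cdot\mathrm{poly}(n,1/\delta,1/\xi,\ell)\cdot\log m,$$
and one may take $\xi=\epsilon/\mathrm{poly}(n,1/\delta)$. If $\xi=0$, every iteration takes time at most $F\log m$, where $F$ depends only on $n,d,\delta,\epsilon,\rho$ and $b$.

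The second theorem keeps the shift and the step size of [SYZ21]. Its cost depends only logarithmically on the precision.

**Theorem 6.2 (Main result II).** Let $b=\sqrt{0.4\log m}$. Take the default $\lambda,\Lambda$ and $\eta=\lambda/(4n^2)$. Assume (2), (9), $\xi>0$ and $\epsilon\le\|\mathrm{err}(0)\|/2$. Preprocessing takes time $\widetilde O(mnd)$, and the average time per iteration is
$$\widetilde O\Big(\big(m^{1/5}\,n^5d\,\delta^{-1}\lambda_0^{-2}+n^{d+1}\big)\log(1/\xi)\Big),\qquad\text{where }\lambda_0^{-1}=\widetilde O(n^2/\delta).$$

The factors of $n$ do not cancel the gain. With this $\lambda$, the width condition of [SYZ21] gives $n/\lambda_0=O(m^{1/20})$, and we have $n^2/\delta\le1/\lambda_0$. So the first term is $O(m^{7/20}nd)$. Since $K\le N$, the second term can then be replaced by $\widetilde O(m^{3/5}n)$ in every dimension.

The third theorem uses no rounding and has no restriction on $d$. It uses a larger step size than [SYZ21].

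**Theorem 6.3 (Main result III).** Fix constants $\mu_0<1$ and $C_0>0$, and an integer $k\ge1$. There is a constant $C_1$ with the following property. Let $b=\sqrt{0.4\log m}$, $\mu\le\mu_0$, $m\ge(n\ell)^{C_1}$, $\epsilon\ge m^{-C_0}$ and $\xi=0$. For an explicit step size $\eta=\Theta(1/q)$, after $\widetilde O(mnd)$ preprocessing, the *whole run* takes time
$$\widetilde O\big((n^{k+3}+n^5d)\,m^{\chi}\big),\qquad \chi=\max\Big\{\frac12-\frac{k(1-\mu)}{5(1+k\mu)},\ \frac{2\mu}{5(1+\mu)}\Big\}<\frac12 .$$
For $\mu\le1/5$ and $k=9$, we have $\chi\le1/15$. If also $\mu\le1/\log m$, the time is $\mathrm{poly}(n,d,\ell,\log m)$.

The last case covers random data. Independent uniform unit vectors satisfy $\Pr[|\langle x_i,x_j\rangle|\ge s]\le2e^{-ds^2/2}$. So $d\ge2\ell\log^2m$ gives $\mu\le1/\log m$ with probability at least $1-\rho$.

## 7 Discussion and Limitations

The cost of a gradient step need not follow the number of neurons that fire, or the number that change activation. In our algorithm it follows the numbers of classes and corner neurons. For a constant shift, both are bounded independently of the width.

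We do not obtain a single bound that is polylogarithmic in $m$, polynomial in all other parameters, and valid for all data without rounding. Two cases remain open.

- For general data in high dimension, our width-independent bound on the number of classes is exponential in $d$.
- For general data without rounding, the factor $F$ in Theorem 6.1 is exponential in the number of iterations. An amortized bound like Theorem 6.2 would follow from a suitable lower bound on the gaps between keys along the exact trajectory. We have not proved one.

The polynomial factors are large, and the analysis is confined to the NTK regime with a fixed output layer. Writing out all the trained weights costs $\widetilde O(mnd)$, paid once at the end.

## References

- [ALSZZ23] J. Alman, J. Liang, Z. Song, R. Zhang, D. Zhuo. Bypass exponential time preprocessing: Fast neural network training via weight-data correlation preprocessing. NeurIPS 2023. arXiv:2211.14227.
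- [BEG19] P. Bille, M. B. Ettienne, I. L. Gørtz. Mergeable dictionaries with shifts. arXiv:1901.00718.
- [DHSWZ22] Y. Deng, H. Hu, Z. Song, O. Weinstein, D. Zhuo. Training overparametrized neural networks in sublinear time. arXiv:2208.04508.
- [DZPS19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.
- [FT98] M. Farach, M. Thorup. String matching in Lempel–Ziv compressed strings. Algorithmica 20, 1998.
- [GSYP26] J. Guo, Y. Sun, J. Yang, F. B. Prinz. How many bits do activation crossings reveal in ReLU training? arXiv:2612.21363.
- [IÖ10] J. Iacono, Ö. Özkan. Mergeable dictionaries. arXiv:1002.4248.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.
- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
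- [QSY23] L. Qin, Z. Song, Y. Yang. Efficient SGD neural network training via sublinear activated neuron identification. arXiv:2307.06565.
- [SYZ21] Z. Song, S. Yang, R. Zhang. Does preprocessing help training over-parameterized neural networks? NeurIPS 2021. arXiv:2110.04622.
- [WLDW26] L.-J. Wang, D. Li, H. Duan, J. Wang. Dynamical coarse-graining of neural-network training. arXiv:2610.36180.
- [YJZLW23] H. Yang, Z. Jiang, R. Zhang, Y. Liang, Z. Wang. Neural networks with sparse activation induced by large bias: Tighter analysis with bias-generalized NTK. arXiv:2301.00327.

---

**Roadmap.** Appendix A constructs the data structures (Lemma 3.5). Appendix B analyzes the initialization (Lemma 3.7). Appendix C proves convergence (Lemma 5.1). Appendix D derives the main theorems. Appendix E bounds the spectrum (Proposition 3.3).

## A Data Structures

Let $\zeta_1\le\dots\le\zeta_M$ be the initial keys. The current value of key $r$ is $\zeta_r+h_r$, where $|h_r|\le R$. If $U<\infty$, then $h_r\in\theta\mathbb Z$ with $\theta:=R/U$.

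### A.1 Worst-case bound: proof of Part 1

Store the sorted keys and their prefix sums. These arrays are never modified. Maintain an ordered array of *blocks*, which are intervals partitioning $[M]$. All keys in a block have the same offset $h$. Initially there is one block, with $h=0$.

For Query$(\tau)$, binary search in each block finds the suffix on which $\zeta_r+h\ge\tau$. Prefix sums then give the count and the sum. For Shift$(\tau,v)$, find the same suffixes. Cut a block in two if its suffix is nonempty and proper, and add $v$ to the offset of every nonempty suffix. Both operations take $O(\log m)$ time per block. Key$(r)$ finds the block of $r$ by binary search.

It remains to count the blocks. A shift at most doubles their number, which gives the bound $2^t$.

Now let $U<\infty$. A block $\{l,\dots,l'\}$ with offset $h$ is cut exactly when $\tau-h\in(\zeta_l,\zeta_{l'}]$. These half-open intervals are disjoint for different blocks. So among the blocks with a given offset, at most one is cut. There are at most $2U+1\le3U$ possible offsets. Hence there are at most $1+3Ut$ blocks after $t$ shifts. ∎

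### A.2 Amortized bound: proof of Part 2

The algorithm and the potential are those analyzed in [FT98].

**Operations.** Keep the keys in the leaves of a 2–3 tree, ordered by current value with ties broken by index. Each node stores the size, sum and minimum of its subtree, and a pending additive shift. Splitting, joining two trees with disjoint ranges, shifting a whole tree, and Query each take $O(\log m)$ time. Key$(r)$ adds up the pending shifts above leaf $r$.

For Shift$(\tau,v)$, split at $\tau$ into a lower tree and an upper tree, and shift the upper tree by $v$. Then merge the two trees as follows. Take the tree with the smaller minimum, split off all its elements that precede the other tree's minimum, and append them to the output. Repeat until one tree is empty, and append the other.

Suppose the merged order consists of $k$ maximal segments, each coming from a single tree. Then the operation costs $O(k\log m)$.

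**Integer representatives.** These are used only in the analysis. Let $\pi_r\in\{0,\dots,M-1\}$ be the rank of the fractional part of $\zeta_r/\theta$, with ties broken by index. Put
$$Y_r=M\big(\lfloor\zeta_r/\theta\rfloor+h_r/\theta\big)+\pi_r .$$
The $Y_r$ are distinct integers, and their order is the order used in the tree. Any two differ by at most $D:=M(4U+3)$. A shift adds the same integer to all affected $Y_r$.

**Potential.** For a set of keys, let $\Phi$ be the sum of the base-2 logarithms of the gaps between consecutive $Y_r$. Then $0\le\Phi\le M\log_2D$. Splitting does not increase the total potential, and shifting a whole tree preserves it.

Consider a merge with $k\ge2$ segments. Let $d_1,\dots,d_{k-1}$ be the gaps between consecutive segments in the merged order. The gaps inside segments are unchanged. The merge creates the gaps $d_j$. For each $j\le k-2$, it removes the gap between segments $j$ and $j+2$, which is at least $d_j+d_{j+1}\ge2\sqrt{d_jd_{j+1}}$. So the change in potential is at most
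$$\sum_{j=1}^{k-1}\log_2d_j-\sum_{j=1}^{k-2}\Big(1+\tfrac12\log_2d_j+\tfrac12\log_2d_{j+1}\Big)=\tfrac12\log_2(d_1d_{k-1})-(k-2).$$
Thus every Shift satisfies
$$k\le2+\log_2D+\Phi_{\mathrm{before}}-\Phi_{\mathrm{after}}.$$
This also holds when $k=1$, since the potential is then unchanged. Over $T$ operations, the total number of segments is at most $T(2+\log_2D)+M\log_2D$. Multiplying by $O(\log m)$ gives the claim. ∎

## B Boundary Analysis

We prove Lemma 3.7. If $Z$ is a sum of independent indicators with $\mathbb EZ\le\bar Z$, then $\mathbb Ee^Z\le e^{(e-1)\bar Z}$. Markov's inequality gives
$$\Pr[Z\ge2\bar Z+\ell]\le e^{-\ell}. \tag{11}$$
Also, by (3),
$$s^2\ge b^2-2bR\ge b^2-2\qquad\text{for all }s\in[b-R,b+R]. \tag{12}$$

**Item 1.** Let $Z\sim\mathcal N(0,1)$ and let $a$ be an independent uniform sign. Since $0\le\sigma_b(Z)\le|Z|$,
$$\mathbb Ee^{sa\sigma_b(Z)}=\mathbb E\cosh(s\sigma_b(Z))\le\mathbb E\cosh(sZ)=e^{s^2/2}.$$
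So $u_i(0)$ is 1-subgaussian. Except with probability $2ne^{-\ell}$, we have $|u_i(0)|\le\sqrt{2\ell}$ for all $i$. Since $\ell>3$, we have $1+\sqrt{2\ell}\le2\sqrt\ell$, and the claim follows.

**Item 2.** For fixed $i,j$, the indicators $s_{r,i}(0)s_{r,j}(0)$ are independent and have variance at most $p$. Let $s=2\sqrt{p\ell/m}$, which is at most $2p$ by (3). By Bernstein's inequality, their average deviates from its mean by more than $s$ with probability at most
$$2\exp\Big(-\frac{ms^2/2}{p+s/3}\Big)\le2e^{-\ell}.$$
Now use $|G_{ij}|\le1$ and a union bound over the $n^2$ entries.

**Item 3.** By (12), the Gaussian density on $[b-R,b+R]$ is at most $ep/\sqrt{2\pi}$. So a neuron is near a given input with probability at most $3Rp$. Apply (11) to each input, and note that
$$mRp=4n\lambda_0^{-1}\sqrt{m\ell}\ge\ell. \tag{13}$$

**Item 4.** For $i\ne j$, the pair $(\langle w_r(0),x_i\rangle,\langle w_r(0),x_j\rangle)$ has density
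$$\frac1{2\pi\sqrt{1-G_{ij}^2}}\exp\Big(-\frac{(s+s')^2}{4(1+G_{ij})}-\frac{(s-s')^2}{4(1-G_{ij})}\Big).$$
We have $1-G_{ij}^2\ge\delta^2/2$. Applying (12) to $(s+s')/2$ shows that this density is $O(\delta^{-1}p^{2/(1+\mu)})$ on $[b-R,b+R]^2$. Hence
$$\mathbb EQ=O\big(n^2\,mR^2\,\delta^{-1}p^{2/(1+\mu)}\big).$$
Substitute $mR^2=16n^2\ell\lambda_0^{-2}p^{-2}$ and apply (11). The additive term $\ell$ is absorbed in the stated bound.

**Item 5.** The bound $K\le N$ is immediate.

For the bound $2n^d$, let $r$ belong to the class $(i,S,\alpha)$. Project $w_r(0)$ onto the hyperplane $\{w:\langle w,x_i\rangle=b\}$. This moves it by at most $R$, so the strict signs of $\langle w,x_j\rangle-b$ for $j\ne i$ are preserved. Thus $S$ is determined by an open cell of an arrangement of at most $n-1$ hyperplanes in dimension $d-1$. There are at most $\sum_{j\le d-1}\binom{n-1}j\le n^{d-1}$ such cells. Multiplying by the $2n$ choices of $(i,\alpha)$ gives $K\le2n^d$.

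For the last bound, at most $2n^k$ classes have $|S|<k$. Hence $K\le2n^k+Z_k$, where $Z_k$ counts the boundary neurons with $|S_r|\ge k$. We may assume $k<n$, since otherwise $Z_k=0$.

Fix $i$ and a set $J\subseteq[n]\setminus\{i\}$ of size $k$. Let $v=x_i+\sum_{j\in J}x_j$, so that $\|v\|^2\le(k+1)(1+k\mu)$. If $r$ is near $i$ and $J\subseteq S_r$, then
$$\langle w_r(0),v\rangle\ge(b-R)+k(b+R)\ge(k+1)b.$$
For any $s\ge0$, the probability that $r$ is near $i$ and $J\subseteq S_r$ is therefore at most
$$\mathbb E_{w\sim\mathcal N(0,I_d)}\Big[\mathbf 1[|\langle w,x_i\rangle-b|\le R]\;e^{s(\langle w,v\rangle-(k+1)b)}\Big]
=e^{s^2\|v\|^2/2-s(k+1)b}\Pr_{w\sim\mathcal N(sv,I_d)}\big[|\langle w,x_i\rangle-b|\le R\big].$$
The last probability is at most $2R/\sqrt{2\pi}\le R$. Taking $s=b/(1+k\mu)$ bounds the whole expression by
$$R\,p^{(k+1)/(1+k\mu)}=Rp\cdot p^{k(1-\mu)/(1+k\mu)}.$$
There are at most $n^{k+1}$ choices of $(i,J)$. By (13),
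$$\mathbb EZ_k\le4n^{k+2}\lambda_0^{-1}\sqrt{m\ell}\,p^{k(1-\mu)/(1+k\mu)}.$$
Apply (11) for each $k<n$.

The total failure probability of the five items is at most $(2n^2+4n)e^{-\ell}\le\rho$. ∎

## C Convergence Analysis

We prove Lemma 5.1 by induction. Let $t<T$, and suppose (10) holds at all earlier steps. Rounding toward zero does not increase norms. So Lemma 3.7(1) gives
$$\sum_{t'\le t}\|g(t')\|_1\le\frac{\eta\sqrt n}{\sqrt m}\cdot\frac{2}{\eta\lambda}\cdot2\sqrt{n\ell}=R. \tag{14}$$
Hence $z_{r,i}$ keeps its sign through time $t+1$ unless $r$ is near $i$.

The function $z\mapsto\max\{z,0\}$ is nondecreasing and 1-Lipschitz. Its increment from $z_{r,i}(t)$ to $z_{r,i}(t+1)$ therefore equals $\bar s_{r,i}\,(z_{r,i}(t+1)-z_{r,i}(t))$ for some $\bar s_{r,i}\in[0,1]$. When $r$ is not near $i$, we can take $\bar s_{r,i}=s_{r,i}(0)$. By (1),
$$u(t+1)-u(t)=\eta\widetilde H\,[\mathrm{err}(t)]_\xi,\qquad \widetilde H_{ij}:=\frac1mG_{ij}\sum_r\bar s_{r,i}\,s_{r,j}(t). \tag{15}$$

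The $r$-th summands of $\widetilde H_{ij}$ and $H^{\mathrm{dis}}_{ij}$ agree unless $r$ is near $i$ or near $j$. Items 2 and 3 of Lemma 3.7 give
$$|\widetilde H_{ij}-H^{\mathrm{cts}}_{ij}|\le12Rp+2\ell/m+2\sqrt{p\ell/m}\le13Rp.$$
The last step uses $\ell\le m$ and $Rp\ge8\sqrt{\ell/m}$, which follows from (13). Thus $\|\widetilde H-H^{\mathrm{cts}}\|\le\Delta$.

By (15),
$$\mathrm{err}(t+1)=(I-\eta H^{\mathrm{cts}})\,\mathrm{err}(t)-\eta(\widetilde H-H^{\mathrm{cts}})[\mathrm{err}(t)]_\xi+\eta H^{\mathrm{cts}}\big(\mathrm{err}(t)-[\mathrm{err}(t)]_\xi\big).$$
Since $\eta\le1/\Lambda$, the three terms have norms at most $(1-\eta\lambda)\|\mathrm{err}(t)\|$, $\eta\Delta\|\mathrm{err}(t)\|$ and $\eta\Lambda\sqrt n\,\xi$. This proves the first inequality in (10). The second follows from $\Delta\le\lambda/4$ and
$$\Lambda\sqrt n\,\xi\le\lambda\epsilon/4<\lambda\|\mathrm{err}(t)\|/4.$$
This completes the induction. Inequality (14) gives (4), and (10) gives the upper bound on $T$.

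Finally, by (15), each step changes the residual by at most $\eta(\Lambda+\Delta)\|\mathrm{err}(t)\|\le2\eta\Lambda\|\mathrm{err}(0)\|$. Halving its norm therefore takes at least $1/(4\eta\Lambda)$ steps. ∎

## D Combining the Bounds

We work on $\mathcal E$. Whenever (2) and (9) hold, Lemma 5.1 gives convergence and (4). Lemmas 4.1 and 4.2 then give the preprocessing time and exactness. It remains to evaluate (7) or (8).

*Proof of Theorem 6.1.* For constant $b$, we have $p=\Theta(1)$, $1/\lambda=O(n^2/\delta)$ and $\Lambda\le n$. Lemma 3.7 gives $Q=\mathrm{poly}(n,1/\delta,\ell)$ and $K\le2n^d$. Lemma 5.1 gives
$$T\le\mathrm{poly}(n,1/\delta)\cdot\log(2\sqrt{n\ell}/\epsilon).$$
If $\xi>0$, then $U=\mathrm{poly}(n,1/\delta,\ell)/\xi$ and $\xi\le\epsilon$. Substituting $P_t\le1+3UT$ in (7) gives the claim. The largest $\xi$ allowed by (9) is $\epsilon/\mathrm{poly}(n,1/\delta)$.

If $\xi=0$, substitute $P_t\le2^T$. The bounds on $Q$, $K$ and $T$ do not involve $m$. ∎

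*Proof of Theorem 6.2.* Here $p=m^{-1/5}$. Since $2\mu/(1+\mu)\le1$, Lemma 3.7 gives
$$Q=O(n^4\ell\,\delta^{-1}\lambda_0^{-2}m^{1/5}),\qquad K\le2n^d.$$
We have $\eta\Lambda=\lambda p/(4n)\le p^2/(4n)$. So Lemma 5.1 gives $T\ge nm^{2/5}$, and
$$N/T=O(n\lambda_0^{-1}\sqrt\ell\,m^{1/10}).$$
By (2), $\log(mU)=O(\log(m/\xi))$. Substitute these bounds in (8). ∎

*Proof of Theorem 6.3.* **Spectrum.** The diagonal entries of $H^{\mathrm{cts}}$ equal $q$. For $i\ne j$,
$$|H^{\mathrm{cts}}_{ij}|\le\Pr[\langle w,x_i+x_j\rangle\ge2b]\le p^{2/(1+\mu)}.$$
Let $\nu:=7n(b+1)p^{(1-\mu)/(1+\mu)}$. By Proposition 3.3, the off-diagonal entries of a row have absolute values summing to at most $q\nu$.

Put $c_0=(1-\mu_0)/20$. Then $\nu\le7n(b+1)m^{-2c_0}$, which is at most $1/2$ when $C_1$ is large. By Gershgorin's theorem, we may take
$$\lambda=q(1-\nu),\qquad\Lambda=q(1+\nu),\qquad\eta=1/\Lambda .$$
Then $\lambda_0^{-1}\le14(b+1)$. The right side of the inequality in (2) is $O(m^{2/5}\ell n^4(b+1)^4)$, so (2) holds when $C_1$ is large.

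**Number of iterations.** We have $1-\eta\lambda\le2\nu$ and
$$\eta\Delta\le13nRp/q=O\big(n^2(b+1)^2\sqrt\ell\,m^{-3/10}\big).$$
When $C_1$ is large, these two quantities sum to at most $m^{-c_0}$. The first inequality of (10), with $\xi=0$, gives
$$\|\mathrm{err}(t+1)\|\le m^{-c_0}\|\mathrm{err}(t)\|.$$
Since $\|\mathrm{err}(0)\|\le m$ and $\epsilon\ge m^{-C_0}$, we get $T\le\lceil(C_0+1)/c_0\rceil=O(1)$. Hence $P_t\le2^T=O(1)$.

**Cost.** Lemma 3.7 gives
$$Q=\widetilde O\Big(n^4\,m^{\frac{2\mu}{5(1+\mu)}}\Big),\qquad K=\widetilde O\Big(n^k+n^{k+2}\,m^{\frac12-\frac{k(1-\mu)}{5(1+k\mu)}}\Big).$$
Summing (7) over the $O(1)$ iterations proves the stated bound.

For $\mu\le1/5$ and $k=9$, we have $k(1-\mu)/(1+k\mu)\ge18/7>5/2$. So the first term in the definition of $\chi$ is negative, and $\chi=2\mu/(5(1+\mu))\le1/15$. If also $\mu\le1/\log m$, then $m^\chi\le e^{2/5}$. ∎

## E Spectral Bounds under Data Separation

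We prove Proposition 3.3, following [OS20, SYZ21]. The matrix $H^{\mathrm{cts}}$ is positive semidefinite, with diagonal entries $q\le p$. This gives both upper bounds on its eigenvalues.

For $0<\gamma\le1/(b+1)$ and $|s|\le\gamma$, we have $(b+s)^2/2\le b^2/2+1$. So the Gaussian density on $[b-\gamma,b+\gamma]$ is at least $p/(e\sqrt{2\pi})\ge p/7$. Taking $\gamma=1/(b+1)$ gives the lower bound on $q$.

Now let $\gamma=\min\{\delta/(4n),1/(b+1)\}$. For a unit vector $v\in\mathbb R^n$,
$$v^\top H^{\mathrm{cts}}v=\mathbb E\|V(w)\|^2,\qquad V(w):=\sum_jv_j\mathbf 1[\langle w,x_j\rangle\ge b]\,x_j .$$
Choose $i$ with $v_i^2\ge1/n$. Write $w=(b+s)x_i+w^\perp$ with $w^\perp\perp x_i$, so that $s$ and $w^\perp$ are independent.

For $j\ne i$, the Gaussian $\langle w^\perp,x_j\rangle$ has variance at least $\delta^2/2$. Hence, with probability at least $1-2n\gamma/\delta\ge1/2$,
$$|\langle bx_i+w^\perp,x_j\rangle-b|>\gamma\qquad\text{for all }j\ne i .$$

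Fix such a $w^\perp$. Then $V$ is constant on $s\in[-\gamma,0)$ and on $s\in[0,\gamma]$, and the two values differ by $v_ix_i$. One of them has squared norm at least $1/(4n)$. Each of the two intervals has probability at least $\gamma p/7$. Therefore
$$v^\top H^{\mathrm{cts}}v\ge\frac12\cdot\frac{\gamma p}7\cdot\frac1{4n}=\frac{\gamma p}{56n}.\qquad∎$$
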